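\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A constant coefficient of variation and other quadratic variance functions in Gaussian transformation models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be standard normal. We determine all non-constant measurable functions $g$ such that, for uncountably many $\theta$, the variance of $g(\theta+Z)$ is a fixed polynomial of degree at most two in the mean. Apart from two-valued functions, and up to null sets and affine changes of argument and value, they are $x$, $x^2$, $e^x$, $\sinh x$, $\cosh x$ and $\cos x$. This is an analogue for transformed normal families of Morris' classification of natural exponential families. It implies that a nonparametric transformation model with Gaussian errors and a continuously distributed signal has a constant coefficient of variation only if it is a multiplicative lognormal model. This conclusion can fail when an arbitrarily small bounded variable is added to the errors. We also determine the power variance functions with exponent in $[0,2]$, and show that a statistic in the $d$-dimensional Gaussian shift model has constant variance only if it is affine.
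\end{abstract}

\section{Introduction}

The nonparametric regression model
\begin{equation}\label{reg}
Y=m(X)+\sigma(X)\varepsilon,\qquad E[\varepsilon|X]=0,\quad E[\varepsilon^2|X]=1,
\end{equation}
has a constant coefficient of variation if
\begin{equation}\label{H0}
H_0:\ m(x)=c\,\sigma(x)
\end{equation}
for some $c>0$. Tests of this hypothesis were given by Dette and Wieczorek (2008), Dette, Pardo-Fern\'andez and Van Keilegom (2009) and Dette, Marchlewski and Wagener (2010). Their main motivation is the multiplicative model $Y=m(X)\eta$ with $\eta$ independent of $X$, which becomes additive on the logarithmic scale [see Eagleson and M\"uller (1997)].

The hypothesis (\ref{H0}) involves only two moments, so it cannot imply a multiplicative structure in the general model (\ref{reg}). A statistician who takes logarithms because of (\ref{H0}) usually has a smaller model in mind, in which the errors are additive and normal on \emph{some} scale:
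\begin{equation}\label{trans}
Y=g\bigl(\vartheta(X)+Z\bigr),\qquad Z\sim\mathcal N(0,1)\ \text{independent of } X.
\end{equation}
Here both $g$ and $\vartheta$ are unknown. We ask whether (\ref{H0}) forces $g$ to be exponential. More generally, which $g$ make the variance an exact quadratic function of the mean?

The approximate answer is classical. If the variance is a function $V$ of the mean, the delta method suggests solving $g'^2=V(g)$ [see Curtiss (1943) or Bartlett (1947)]. For quadratic $V$ this gives the solutions of $g''=A+Bg$. Neyman and Scott (1960) singled out this class in their work on bias correction, and Hoyle (1968) studied the estimation of the variance after such transformations. Efron (1982) investigated families of the form $g(\theta+Z)$ and the relation between normalizing and variance stabilizing transformations. Exact classifications are known for natural exponential families, where Morris (1982) found six types with quadratic variance function [see also Bar-Lev and Enis (1986) for power variance functions]. There the variance is the derivative of the mean, and the problem is a differential equation of first order. In model (\ref{trans}) it is a nonlinear equation of infinite order. We know of no earlier solution, even for constant $V$.

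We show that the classical transformations and the two-valued functions are the only solutions. No continuity, monotonicity or growth condition is imposed on $g$ beyond the existence of the variances in question. Section 2 derives the equation and explains the difficulty. Section 3 states the classification, its consequence for (\ref{H0}), and results on multivariate statistics and power variance functions. Section 4 shows that the conclusion can fail for nearly Gaussian errors and gives applications to copula and time series models. The proofs are in the Appendix.

\section{The mean--variance relation in a transformation model}

Define
\[
F(\theta)=E[g(\theta+Z)],\qquad G(\theta)=E[g^2(\theta+Z)],\qquad W=G-F^2 .
\]
In model (\ref{trans}) we have $m=F\circ\vartheta$ and $\sigma^2=W\circ\vartheta$. We say that $g$ has \emph{variance function $V$} on a set $\Theta$ if
\begin{equation}\label{VF}
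W(\theta)=V(F(\theta))\qquad\text{for all }\theta\in\Theta .
\end{equation}
By the Hermite expansion of $g(\theta+\cdot)$, this is the equation
\[
\sum_{n=1}^\infty\frac{\{F^{(n)}(\theta)\}^2}{n!}=V(F(\theta)),
\]
of which the delta method retains only the first term.

For $V(\mu)=\mu^2/c^2$ one might try to prove local uniqueness of the solution $e^{\lambda x}$ by linearization. This fails. Let $\psi$ be any bounded measurable function with period $\lambda>0$, and let $g(x)=e^{\lambda x}\{1+\delta\psi(x)\}$ with $\delta$ small. Exponential tilting shifts $Z$ by $\lambda$ in $F$ and by $2\lambda$ in $G$, which gives
\[
\frac{G(\theta)}{F^2(\theta)}
=e^{\lambda^2}\Bigl\{1+\delta^2\,\frac{\Var(\psi(\theta+Z))}{(1+\delta E[\psi(\theta+Z)])^2}\Bigr\}.
\]
Thus the coefficient of variation remains constant to first order in infinitely many directions. The same periodicity underlies Stieltjes' example of distributions with lognormal moments.

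Our argument is global. It starts from an inequality between Gaussian averages of $|G|$ and $|F|^2$ in the complex plane (Lemma 5.2). Equation (\ref{VF}) allows us to iterate this inequality indefinitely. For quadratic $V$, outside the two-valued case, we find that $F$ is the Laplace or Fourier transform of a compactly supported distribution. A second argument reduces the support to at most two points.

\section{Main results}

We allow $g:\R^d\to\R$ and $Z\sim\mathcal N(0,I_d)$, although $d=1$ in all results of this section except Theorem 3.3. The assumptions are as follows.
\begin{itemize}
\item[(A1)] The function $g$ is Borel measurable and not almost everywhere constant.
\item[(A2)] The set $\Theta\subset\R^d$ is uncountable if $d=1$ and has an interior point if $d\ge2$. Moreover, $G(\theta)<\infty$ for all $\theta\in\Theta$.
\end{itemize}
An infinite set $\Theta$ would not suffice: $e^x\{2+\cos(2\pi x)\}$ has a constant coefficient of variation on the integers.

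\bigskip
\noindent{\bf Theorem 3.1.} {\it Let $d=1$ and assume (A1) and (A2). Then (\ref{VF}) holds with a polynomial $V(\mu)=v_0+v_1\mu+v_2\mu^2$ if and only if $g$ agrees almost everywhere with one of the following functions, where $\alpha,x_0\in\R$, $\beta\neq0$, $\lambda\ne0$ and $k=1+v_2$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l|l|l}
 & g(x) & k & V(\mu)\\ \hline
1&\alpha+\beta x & 1 & \beta^2\\
2&\alpha+\beta(x-x_0)^2 & 1 & 4\beta(\mu-\alpha)-2\beta^2\\
3&\alpha+\beta e^{\lambda x} & e^{\lambda^2} & (k-1)(\mu-\alpha)^2\\
4&\alpha+\beta\sinh(\lambda(x-x_0)) & e^{\lambda^2} & (k-1)\{(\mu-\alpha)^2+\beta^2(k+1)/2\}\\
5&\alpha+\beta\cosh(\lambda(x-x_0)) & e^{\lambda^2} & (k-1)\{(\mu-\alpha)^2-\beta^2(k+1)/2\}\\
6&\alpha+\beta\cos(\lambda(x-x_0)) & e^{-\lambda^2} & (1-k)\{\beta^2(k+1)/2-(\mu-\alpha)^2\}\\
7&\text{any $g$ with two values } y_1,y_2 & 0 & (\mu-y_1)(y_2-\mu)
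\end{array}
\]}

The first six variance functions have the same algebraic types as those of the normal, Poisson, gamma, hyperbolic secant, negative binomial and binomial families in Morris (1982). In rows 3--6 the delta method gives $\lambda^2=|v_2|$, whereas the exact value is $|\log(1+v_2)|$. The next result answers the question about the hypothesis (\ref{H0}).

\bigskip
\noindent{\bf Corollary 3.2.} {\it In model (\ref{trans}) assume (A1), and let the distribution of $\vartheta(X)$ have no atoms. Suppose that for some $c>0$, with positive probability, $E[Y^2|X]$ is finite and $m^2(X)=c^2\sigma^2(X)$. Then $g(x)=\beta e^{\lambda x}$ almost everywhere, with $\lambda^2=\log(1+c^{-2})$, and with probability one
\[
Y=m(X)\,\eta,\qquad \eta=\exp(\lambda Z-\lambda^2/2).
\]}

The statistic of Dette and Wieczorek (2008) estimates the distance
\[
E\bigl[\{m^2(X)-c^2\sigma^2(X)\}^2f(X)w^2(X)\bigr],
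\]
where $f$ is the density of $X$ and $w$ is a compactly supported weight with $P(w(X)\ne0)>0$. In model (\ref{trans}), with non-constant $g$, finite conditional variance and atomless $\vartheta(X)$, this distance is therefore positive for every $c>0$ unless the model is multiplicative and lognormal. This holds however small the support of $w$ is.

For variance functions of degree at most one, the classification extends to all dimensions.

\bigskip
\noindent{\bf Theorem 3.3.} {\it Let $d\ge1$ and assume (A1) and (A2).
\begin{itemize}
\item[(a)] The variance of $g(\theta+Z)$ is constant on $\Theta$ if and only if $g$ is affine almost everywhere.
\item[(b)] Equation (\ref{VF}) holds with a polynomial $V$ of degree one if and only if
\[
g(x)=\alpha+\beta\,|\Pi(x-x_0)|^2\qquad\text{almost everywhere},
\]
for some $\alpha\in\R$, $\beta\ne0$, $x_0\in\R^d$ and an orthogonal projection $\Pi\ne0$.
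\end{itemize}}

By part (a), if a one-to-one transformation turns a family into a Gaussian shift family over such a set $\Theta$, then every non-constant transformation that stabilizes the variance exactly also normalizes the family.

Our last result in this section concerns $V(\mu)=\kappa|\mu|^p$. For $0\le p<2$ this is the relation usually invoked to justify the power transformation $y^{1-p/2}$.

\bigskip
\noindent{\bf Theorem 3.4.} {\it Let $d=1$ and $0\le p\le2$, and assume (A1) and (A2). Then (\ref{VF}) holds with $V(\mu)=\kappa|\mu|^p$ for some $\kappa>0$ exactly in the following cases, where $\beta,\lambda\neq0$ and the identities hold almost everywhere:
\begin{align*}
p&=0, & g(x)&=\alpha+\beta x;\\
p&=1, & g(x)&=\beta\{(x-x_0)^2-\tfrac12\};\\
p&=2, & g(x)&=\beta e^{\lambda x}.
\end{align*}}

In particular the exponents $1<p<2$, which occur for natural exponential families, are impossible here.

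\bigskip
\noindent{\bf Remark 3.5.} Polynomials of higher degree admit further solutions. For an integer $p\ge3$ let $\gamma=(p-2)/(2p-2)$ and $g(x)=e^{\gamma x^2/2}$. Then $F$ and $G$ are proportional to $\exp\{\gamma\theta^2/(2-2\gamma)\}$ and $\exp\{\gamma\theta^2/(1-2\gamma)\}$, so that $V(\mu)=\kappa\mu^p-\mu^2$ for some $\kappa>0$. We do not classify polynomials of degree $p\ge3$ or powers outside $[0,2]$, nor do we treat $v_2\ne0$ for $d\ge2$.

\section{Further discussion}

\subsection{Nearly Gaussian errors}

Corollary 3.2 does not extend to a neighbourhood of the normal distribution, even for increasing analytic transformations.

\bigskip
\noindent{\bf Theorem 4.1.} {\it For every $\epsilon>0$ there are a random variable $\xi$ with values in $[0,\epsilon]$, independent of $Z$, and a positive, strictly increasing, real analytic function $g$ with the following property. The coefficient of variation of $Y_\theta=g(\theta+Z+\xi)$ is the same for all $\theta\in\R$, but the distribution of $Y_\theta/E[Y_\theta]$ depends on $\theta$.}

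\subsection{Examples: copula and time series models}

Let $(X,Y)$ have continuous marginal distributions, $E[Y^2]<\infty$, and a Gaussian copula with correlation $0<|\varrho|<1$. If $N$ is the normal score of $X$, then $Y=Q(\varrho N+\sqrt{1-\varrho^2}Z)$, where $Q$ is strictly increasing and $Z$ is independent of $X$. This is model (\ref{trans}) with atomless $\vartheta(X)$. Only rows 1, 3 and 4 of Theorem 3.1 contain strictly increasing functions.

Hence $\Var(Y|X)$ is a polynomial of degree at most two in $E[Y|X]$ if and only if $Y$ is distributed as an affine function of $N$, $e^{\lambda N}$ or $\sinh(\lambda(N-x_0))$. These are the normal law and the systems $S_L$ and $S_U$ of Johnson (1949). The regression is homoscedastic precisely when $Y$ is normal, and it satisfies (\ref{H0}) precisely when $Y$ is lognormal.

Next consider the multiplicative autoregression
\[
X_t=m(X_{t-1})\,\eta_t,\qquad \log\eta_t\ \text{i.i.d.}\ \mathcal N(-s^2/2,s^2),\quad s>0,
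\]
where $m:(0,\infty)\to(0,\infty)$ is continuous and not constant. The one-step regression always satisfies (\ref{H0}). Suppose that the two-step conditional variances are finite, and that (\ref{H0}) also holds, for all $x>0$, for the regression of $X_t$ on $X_{t-2}=x$. With $g(u)=m(e^{su})$ and $\theta=s^{-1}\log m(x)-s/2$ we have
\[
\frac{E[X_t^2|X_{t-2}=x]}{(E[X_t|X_{t-2}=x])^2}=e^{s^2}\,\frac{G(\theta)}{F^2(\theta)},
\]
and $\theta$ ranges over a nondegenerate interval. Theorem 3.1 gives $m(x)=\beta x^{\gamma}$. The converse is immediate. Within this class, the null hypothesis therefore survives the omission of every second observation if and only if $\log X_t$ is a linear autoregression.

\section{Appendix: proofs}

We write $z=x+iy\in\C^d$ and denote by $\phi_a$ the density of $\mathcal N(0,aI_d)$ and its entire extension. Constants $C$ may change from line to line. They do not depend on $z$ or on the parameters $a$ and $n$ introduced below. We repeatedly use the completeness of the Gaussian shift family: $F$ determines $g$, and $G$ determines $g^2$, almost everywhere. By (A1), $F$ is not constant, and $W>0$ wherever it is finite.

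\subsection{Two preliminary lemmas}

\noindent{\bf Lemma 5.1.} {\it Assume (A1), (A2) and (\ref{VF}), where either $V$ is a polynomial, or $d=1$ and $V(\mu)=\kappa|\mu|^p$ with $\kappa,p>0$. Then $G$ is finite and (\ref{VF}) holds on all of $\R^d$, and $F$ and $G$ extend to entire functions. For $x,y,t\in\R^d$,
\begin{align}
G(x)&=\sum_{\nu\in\mathbb N_0^d}\{\partial^\nu F(x)\}^2/\nu!,\label{pars}\\
|G(x+iy)|&\le G(x)\,e^{|y|^2/2},\label{vert}\\
F^2(x+t)&\le G(x)\,e^{|t|^2}.\label{hcr}
\end{align}}

\noindent{\bf Proof.} The function $e^{|\theta|^2/2}G(\theta)$ is the Laplace transform of the positive measure $g^2(u)\phi_1(u)\,du$. Hence $D=\{G<\infty\}$ is convex, and $G$ is analytic in its interior $D^\circ$, which is not empty. After a translation we may assume $0\in D^\circ$. If $d=1$, we may also assume that $0$ belongs to $\Theta$ and is an accumulation point of $\Theta$. By the Cauchy--Schwarz inequality, $F(z)=\int g(u)\phi_1(u-z)\,du$ is entire.

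We use the classical fact that the Laplace transform of a positive measure on $\R$ has no analytic continuation through a finite endpoint of its interval of convergence [Widder (1941), Chapter II, Theorem 5b]. If $V$ is a polynomial, the identity theorem gives $G=F^2+V(F)$ on $D^\circ$. The right side is entire. Applying the quoted fact on every line through $0$ shows that $D=\R^d$.

If $V(\mu)=\kappa|\mu|^p$, then $F(0)\ne0$. Let $I$ be the largest open interval in $D$ that contains $0$ and no zero of $F$. Then $G=F^2+\kappa|F|^p$ on $I$. Suppose that $I$ has a finite endpoint $\theta_1$. If $F(\theta_1)=0$, Fatou's lemma gives $G(\theta_1)=0$, contrary to (A1). Otherwise $\theta_1$ is an endpoint of $D$ through which $G$ continues analytically, which is also impossible. Thus $I=\R$.

It follows that $G(z)=\int g^2(u)\phi_1(u-z)\,du$ is entire, and taking absolute values gives (\ref{vert}). Formula (\ref{pars}) is Parseval's identity for the Hermite polynomials, since $E[g(x+Z)\mathrm{He}_\nu(Z)]=\partial^\nu F(x)$. Finally, (\ref{hcr}) is the Cauchy--Schwarz inequality for $F(x+t)=E[g(x+Z)e^{t^TZ-|t|^2/2}]$, as in Chapman and Robbins (1951). \hfill$\Box$

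\bigskip
For an entire function $U$ and $a,b>0$ put
\[
I_{a,b}(U)=\iint|U(x+iy)|\,\phi_a(x)\phi_b(y)\,dx\,dy .
\]
Such weights are familiar from the theory of the Segal--Bargmann transform [see Driver and Hall (1999)]. The sub-mean value property on the unit ball around $x+iy$ gives
\begin{equation}\label{point}
|U(x+iy)|\le C_d\,(ab)^{d/2}\,I_{a,b}(U)\,
\exp\Bigl\{\frac{(|x|+1)^2}{2a}+\frac{(|y|+1)^2}{2b}\Bigr\}.
\end{equation}

\medskip
\noindent{\bf Lemma 5.2.} {\it In the situation of Lemma 5.1, let $a,b>1/2$ and $I_{a,b}(F^2)<\infty$. Then (\ref{pars}) holds on $\C^d$, and
\[
I_{a-1/2,\,b+1/2}(G)\le\Bigl(\frac{2b+1}{2b-1}\Bigr)^{d/2}I_{a,b}(F^2).
\]}

\noindent{\bf Proof.} Let $S$ and $T$ be independent with density $\phi_{1/2}$, and define
\[
R(z)=E[F(z+iT)F(z-iT)].
\]
Apply (\ref{point}) to $F^2$. Since $b>1/2$, the function $R$ is entire, and $|R(x+iy)|\le Ce^{(|x|+1)^2/(2a)}$ for $y$ in any fixed bounded set. Since $a>1/2$, the function $E[R(z+S)]$ is entire as well. Moreover, $E|F(z+\zeta)|^2<\infty$ for $\zeta=S+iT$. The monomials $\zeta^\nu$ are orthogonal with $E|\zeta^\nu|^2=\nu!$, so that
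\[
E[R(z+S)]=E[F(z+\zeta)F(z+\bar\zeta)]=\sum_\nu\{\partial^\nu F(z)\}^2/\nu! .
\]
By (\ref{pars}) this equals $G$ on $\R^d$, and hence on $\C^d$.

The identity $\phi_b(y)=e^{|t|^2/(2b)}\{\phi_b(y+t)\phi_b(y-t)\}^{1/2}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{half}
I_{a,b}(R)\le E[e^{|T|^2/(2b)}]\,I_{a,b}(F^2)=\Bigl(\frac{2b}{2b-1}\Bigr)^{d/2}I_{a,b}(F^2).
\end{equation}
Now let $\gamma=2b/(2b+1)$. In the integral $G(z)=\int_{\R^d+iy}R(u)\phi_{1/2}(z-u)\,du$, the bound on $R$ allows us to move the contour to $\R^d+i\gamma y$. This yields
\[
|G(x+iy)|\le e^{(1-\gamma)^2|y|^2}\,E|R(x+S+i\gamma y)| .
\]
We have $\phi_{a-1/2}*\phi_{1/2}=\phi_a$ and
\[
\phi_{b+1/2}(y)\,e^{(1-\gamma)^2|y|^2}=\gamma^{d/2}\phi_b(\gamma y).
\]
Integration therefore gives $I_{a-1/2,b+1/2}(G)\le\gamma^{-d/2}I_{a,b}(R)$. Together with (\ref{half}) this proves the lemma. \hfill$\Box$

\bigskip
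To iterate Lemma 5.2, define for $n\ge0$ and $a>0$
\[
b_n=\frac34+\frac n2,\qquad N_n(a)=I_{a,b_n}(F^2),\qquad q_n=\Bigl(\frac{2n+5}{2n+1}\Bigr)^{d/2}.
\]
From (\ref{vert}) and Lemma 5.2 we obtain
\begin{equation}\label{iter}
I_{a,b_0}(G)\le2^dE[G(\sqrt aZ)],\qquad I_{a,b_{n+1}}(G)\le q_nN_n(a+\tfrac12).
\end{equation}
The factors $q_n$ exceed one, but their product grows only polynomially:
\begin{equation}\label{prod}
q_0\cdots q_{n-1}=\{(2n+1)(2n+3)/3\}^{d/2}\le(2n+1)^d .
\end{equation}

\subsection{Proof of Theorem 3.1 and Corollary 3.2}

The entries of the table are checked using the first four moments of $Z$ and $E[e^{sZ}]=e^{s^2/2}$ for $s\in\C$. Since $F$ is analytic and not constant, $F(\Theta)$ is infinite, so $g$ determines the polynomial $V$.

We turn to necessity. The case $k=1$ is covered by Theorem 3.3, which is proved independently in Section 5.3. For $k\neq1$ write $V(\mu)=(k-1)(\mu-\alpha)^2+r$ and replace $g$ by $g-\alpha$. By Lemma 5.1,
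\begin{equation}\label{main}
G=kF^2+r\qquad\text{on }\C .
\end{equation}
If $k=0$, then $g^2=r$ almost everywhere, which is row 7. From now on let $k\notin\{0,1\}$.

\medskip
\noindent{\bf Step 1: the growth of $F$.} Equations (\ref{iter}) and (\ref{main}) give
\[
|k|N_0(a)\le2E[G(\sqrt aZ)]+|r|,\qquad |k|N_{n+1}(a)\le q_nN_n(a+\tfrac12)+|r| .
\]
By induction and (\ref{prod}), for $n\ge1$,
\begin{equation}\label{Nn}
N_n(a)\le(2n+1)\Bigl\{|k|^{-n}N_0(a+\tfrac n2)+|r|\sum_{j=1}^n|k|^{-j}\Bigr\}.
\end{equation}

Suppose that $k>1$, and put $\lambda=\sqrt{\log k}$. By (\ref{hcr}),
\[
F^2(x\pm\lambda)\le k^2F^2(x)+k|r| .
\]
Thus $F^2+k|r|/(k^2-1)$ grows at most by the factor $k^2=e^{2\lambda^2}$ in a step of length $\lambda$. Consequently $G(x)\le Ce^{2\lambda|x|}$ on $\R$, and $N_0(a)\le Ck^{2a}$. The factor $k^n$ arising from $N_0(a+n/2)$ cancels in (\ref{Nn}), and we obtain $N_n(a)\le Cnk^{2a}$. Now apply (\ref{point}) to $F^2$ with $a=(|x|+1)/(2\lambda)$, $b=b_n$ and $n=\lceil(|y|+1)^2\rceil$. The result is
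\begin{equation}\label{gr1}
|F(z)|\le C(1+|z|)^Ce^{\lambda|x|}.
\end{equation}

Suppose that $k<1$. Since $0\le W=r-(1-k)F^2$ on $\R$, both $F$ and $G$ are bounded there. Hence (\ref{Nn}) gives $N_n(a)\le Cn^2\max(1,|k|^{-n})$. If $k\le-1$, then (\ref{point}) with $b=b_n$ and $a=n=\lceil(|z|+1)^2\rceil$ shows that $F$ is a polynomial. Being bounded on $\R$, it is constant, a contradiction. So $0<|k|<1$, and we put $\lambda=\sqrt{-\log|k|}$. Using (\ref{point}) with $a=(|x|+1)^2$, $b=b_n$ and $n=\lceil(|y|+1)/\lambda\rceil$, and noting that $2b_n\ge n$, we find
\begin{equation}\label{gr2}
|F(z)|\le C(1+|z|)^Ce^{\lambda|y|}.
\end{equation}

Define $\Phi(z)=F(z/\lambda)$ in case (\ref{gr1}) and $\Phi(z)=F(iz/\lambda)$ in case (\ref{gr2}). Let $\tau=\log|k|\ne0$. By Lemma 5.2, in both cases
\begin{equation}\label{Phi}
|\Phi(z)|\le C(1+|z|)^Ce^{|x|},\qquad
\mathcal B\Phi:=\sum_{n=0}^\infty\frac{\tau^n}{n!}\{\Phi^{(n)}\}^2=k\Phi^2+r .
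\end{equation}
We shall prove that
\begin{equation}\label{goal}
k>0\qquad\text{and}\qquad \Phi(z)=A_1e^z+A_2e^{-z}.
\end{equation}

\medskip
\noindent{\bf Step 2: Laplace transforms of distributions.} Let $\mathcal E$ be the algebra of functions $U(z)=\langle u(s),e^{zs}\rangle$, where $u$ is a compactly supported distribution on $\R$. We call the support of $u$ the \emph{spectrum} of $U$. For $U\ne0$, let $\rho(U)$ be its largest point. We use three standard results [H\"ormander (1990), Theorems 7.3.1, 4.3.3 and 2.3.4].
\begin{itemize}
\item (Paley--Wiener--Schwartz) An entire function $U$ belongs to $\mathcal E$ and has spectrum in $[s_1,s_2]$ if and only if $|U(z)|\le C(1+|z|)^Ce^{\max(s_1x,s_2x)}$ for some $C$.
\item (Theorem of supports) $\rho(U_1U_2)=\rho(U_1)+\rho(U_2)$ for nonzero $U_1,U_2\in\mathcal E$.
\item If the spectrum is $\{s\}$, then $U(z)$ is a polynomial times $e^{sz}$.
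\end{itemize}
In particular, $\Phi\in\mathcal E$ has spectrum in $[-1,1]$.

For $x\ge1$ define
\[
\|U\|_{x,\ell}=\sup_{\re z=x}|U(z)|/|z|^{\ell}.
\]
The integer $\ell$ is chosen larger than the exponents in the Paley--Wiener--Schwartz bounds of the finitely many functions $\Phi$, $H'$ and $J$ used below. For $U\ne0$, the three lines theorem applied to $U(z)/z^\ell$ shows that $\log\|U\|_{x,\ell}$ is convex in $x$. Its limiting slope $\rho'$ is at most $\rho(U)$. Convexity also gives $\|U\|_{x,\ell}\le Ce^{\rho'x}$, so the Paley--Wiener--Schwartz theorem yields $\rho(U)\le\rho'$. Therefore, as $x\to\infty$,
\begin{equation}\label{slope}
\frac{\log\|U\|_{x,\ell}}{x}\to\rho(U),\qquad
\frac{\|U\|_{x+t,\ell}}{\|U\|_{x,\ell}}\to e^{\rho(U)t},
\end{equation}
the latter locally uniformly in $t\in\R$.

For $\chi\in C^\infty(\R)$ let $\chi(\partial)U$ be the transform of $\chi u$. On a fixed neighbourhood of a compact interval containing the spectrum, we can write $\chi(s)=\int e^{ist}\psi(t)\,dt$ with a Schwartz function $\psi$. Then $\chi(\partial)U(z)=\int U(z+it)\psi(t)\,dt$. Since $|z+it|\le|z|(1+|t|)$ for $\re z\ge1$, it follows that
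\begin{equation}\label{mult}
\|\chi(\partial)U\|_{x,\ell}\le C\|U\|_{x,\ell},\qquad \|U^{(n)}\|_{x,\ell}\le C^n\|U\|_{x,\ell}.
\end{equation}
The constant depends only on $\chi$, $\ell$ and the interval. The second inequality is the first one iterated with $\chi(s)=s$.

\medskip
\noindent{\bf Step 3: the endpoints of the spectrum.} We rescale near points of large modulus, in the spirit of the Wiman--Valiron method. Suppose that $\rho=\rho(\Phi)>0$. For $j=1,2,\ldots$ choose $z_j$ with $\re z_j=j$ and $|\Phi(z_j)|\ge\frac12|z_j|^\ell\|\Phi\|_{j,\ell}$. Put $\Phi_j(z)=\Phi(z_j+z)/\Phi(z_j)$. By (\ref{slope}), $|\Phi(z_j)|\to\infty$ and
\[
|\Phi_j(z)|\le(2+o(1))\,e^{\rho\re z}
\]
locally uniformly. As $\Phi_j(0)=1$, the theorems of Montel and Liouville give $\Phi_j(z)\to e^{\rho z}$ locally uniformly. By (\ref{mult}), $|\Phi_j^{(n)}(0)|\le2C^n$. We evaluate the equation in (\ref{Phi}) at $z_j$ and divide by $\Phi^2(z_j)$. Dominated convergence gives $e^{\tau\rho^2}=k$. Hence $k=e^\tau>0$ and $\rho=1$.

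The spectrum of $\Phi$ is not $\{0\}$. Otherwise $\Phi$ would be a non-constant polynomial, and the leading coefficients in (\ref{Phi}) would give $k=1$. The function $\Phi(-z)$ also satisfies (\ref{Phi}). After a reflection if necessary, we therefore have $\rho(\Phi)=1$ and $k=e^\tau$.

\medskip
\noindent{\bf Step 4: the rest of the spectrum.} Let $H(z)=e^{-z}\Phi(z)$. Its spectrum lies in $[-2,0]$, and $\rho(H)=0$. If $H$ is constant, then (\ref{goal}) holds, so assume that $H'\not\equiv0$. For $U\in\mathcal E$ we have
\[
\mathcal BU(z)=\langle u(s)\otimes u(t),\,e^{\tau st+z(s+t)}\rangle .
\]
Shifting $s$ and $t$ by one shows that $\mathcal B\Phi(z)=e^{\tau+2z}(\mathcal BH)(z+\tau)$. Thus (\ref{Phi}) becomes
\begin{equation}\label{diff}
H^2(z)-H^2(z-\tau)=rke^{-2z}-\sum_{n=1}^\infty\frac{\tau^n}{n!}\{H^{(n)}(z)\}^2 .
\end{equation}
The left side is $\chi(\partial)J$, where
\[
J=(H^2)'=2HH',\qquad \chi(s)=(1-e^{-\tau s})/s .
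\]
The function $\chi$ is smooth and has no real zero. We apply the first inequality in (\ref{mult}) with the multiplier $1/\chi$, and the second to $H'$. Then (\ref{diff}) yields
\begin{equation}\label{key}
\|J\|_{x,2\ell}\le C\bigl(\|H'\|_{x,\ell}^2+e^{-2x}\bigr),\qquad x\ge1 .
\end{equation}
Let $\rho_1=\rho(H')\in[-2,0]$. By the theorem of supports, $\rho(J)=\rho_1$. Now (\ref{slope}) and (\ref{key}) give $\rho_1\le\max(2\rho_1,-2)$. Hence $\rho_1=0$ or $\rho_1=-2$.

Suppose that $\rho_1=0$. Then the term $e^{-2x}$ in (\ref{key}) is negligible compared with $\|H'\|^2_{x,\ell}$. Choose $z_j$ with $\re z_j=j$ and $|H'(z_j)|\ge\frac12|z_j|^\ell\|H'\|_{j,\ell}$, and put $H_j(z)=H(z_j+z)/H'(z_j)$. By (\ref{slope}) and (\ref{key}), locally uniformly in $z$,
\[
H_j'(0)=1,\qquad |H_j'(z)|\le2+o(1),\qquad |(H_j^2)'(z)|\le4C+o(1).
\]
In particular, $2H_j(0)=(H_j^2)'(0)$ is bounded. A subsequence of $H_j$ therefore converges locally uniformly to an entire function $H_\infty$. By Liouville's theorem $H_\infty'=1$, so $H_\infty(z)=z+A$ for some constant $A$. But then $(H_\infty^2)'=2(z+A)$ is bounded on $\C$, which is impossible.

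Thus $H'$ has spectrum $\{-2\}$, and $\Phi(z)=A_1e^z+Q(z)e^{-z}$ with a polynomial $Q\ne0$. The spectrum of $\Phi(-z)$ also has largest point $1$. Applying the present step to this function shows that $Q$ is constant, which proves (\ref{goal}).

\medskip
\noindent{\bf Conclusion.} As $F$ is real on $\R$, it is a real linear combination of $e^{\lambda x}$ and $e^{-\lambda x}$ if $k>1$, and of $\cos\lambda x$ and $\sin\lambda x$ if $0<k<1$. By completeness, $g=k^{-1/2}F$ almost everywhere. For $k>1$ we obtain row 3, 4 or 5 according as the product of the two coefficients is zero, negative or positive. For $0<k<1$ we obtain row 6. This proves Theorem 3.1.

For Corollary 3.2, let $\Theta$ be the set on which $G<\infty$ and $F^2=c^2W$. It has positive probability under the atomless law of $\vartheta(X)$, so it is uncountable. The polynomial $\mu^2/c^2$ occurs only in row 3, with $\alpha=0$ and $e^{\lambda^2}=1+c^{-2}$. Since $\vartheta(X)+Z$ has a Lebesgue density, $Y=\beta e^{\lambda\vartheta(X)+\lambda Z}$ almost surely, and the assertion follows. \hfill$\Box$

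\subsection{Proof of Theorem 3.3}

The following lemma is also used for Theorem 3.4.

\bigskip
\noindent{\bf Lemma 5.3.} {\it In the situation of Lemma 5.1, suppose that $|W|\le C(1+|F|^p)$ on $\C^d$ for some $0<p<2$. Then $F$ is a polynomial.}

\medskip
\noindent{\bf Proof.} Put $\delta=1-p/2$. On $\R^d$ we have $|\nabla F|^2\le W$ by (\ref{pars}), so $(1+F^2)^{\delta/2}$ has a bounded gradient. Hence $F$ and $G$ grow at most polynomially on $\R^d$. On $\C^d$ we have
\[
|F|^2\le|G|+C(1+|F|^p),\qquad\text{and therefore}\qquad |F|^2\le2|G|+C .
\]
By (\ref{iter}) and the second inequality, all the quantities $L_n(a)=1+N_n(a)$ are finite, and $L_0(a)\le C(1+a)^C$. The first inequality and Jensen's inequality give
\[
L_{n+1}(a)\le q_nL_n(a+\tfrac12)+C\,L_{n+1}(a)^{1-\delta}.
\]
This implies
\[
L_{n+1}(a)^\delta\le\{q_nL_n(a+\tfrac12)\}^\delta+C .
\]
Indeed, this is trivial if $L_{n+1}(a)\le q_nL_n(a+\frac12)$, and otherwise it follows on dividing by $L_{n+1}(a)^{1-\delta}$. By induction and (\ref{prod}),
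\[
L_n(a)^\delta\le(2n+1)^{d\delta}\{L_0(a+\tfrac n2)^\delta+Cn\}.
\]
Now (\ref{point}) with $b=b_n$ and $a=n=\lceil(|z|+1)^2\rceil$ shows that $F$ grows at most polynomially on $\C^d$. Hence it is a polynomial. \hfill$\Box$

\bigskip
Let $W=v_0+v_1F$ on $\Theta$. By Lemma 5.1 this identity holds on $\C^d$, and by Lemma 5.3 $F$ is a polynomial of some degree $n\ge1$. By (\ref{pars}), $W$ has degree exactly $2n-2$, so $n\le2$. Completeness gives $g(x)=x^TAx+2u^Tx+\gamma$ almost everywhere, with $A$ symmetric. For such a function,
\[
F(\theta)=\theta^TA\theta+2u^T\theta+\gamma+\operatorname{tr}A,\qquad
W(\theta)=4|A\theta+u|^2+2\operatorname{tr}A^2 .
\]
Thus $W-v_1F$ is constant if and only if
\[
4A^2=v_1A,\qquad 4Au=v_1u .
\]
For $v_1=0$ this means $A=0$. For $v_1\ne0$ it means that $\Pi=4A/v_1$ is an orthogonal projection whose range contains $u$. Then $\Pi\ne0$ by (A1), and completing the square gives the form in (b) with $\beta=v_1/4$. The same calculation proves the converse statements. \hfill$\Box$

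\subsection{Proof of Theorem 3.4}

Sufficiency, and necessity for $p\in\{0,2\}$, follow from Theorem 3.1. Let $0<p<2$. By Lemma 5.1, $W=\kappa|F|^p$ on $\R$, so $F$ has no real zero. Differentiation gives $FW'=pF'W$ on $\R$, and hence on $\C$. It follows that $\log|W|-p\log|F|$ is constant outside the discrete set of zeros of $FW$. Thus
\begin{equation}\label{pow}
|W|=\kappa|F|^p\qquad\text{on }\C .
\end{equation}
By Lemma 5.3, $F$ is a polynomial. If its degree is $n$, then $W$ has degree $2n-2$, and $p=2-2/n$.

Let $l$ be the multiplicity of a zero of $F$. By (\ref{pow}), $pl$ is an integer, so $n$ divides $2l$. The zeros occur in non-real conjugate pairs. Hence there are exactly two, each of multiplicity $n/2$. After a translation and a multiplication of $g$ by a constant, we have $F(x)=(x^2+s)^{n/2}$ with $s>0$ and $n$ even. The leading coefficients give $W=n^2(x^2+s)^{n-1}$. Subtracting $F'^2$ and using (\ref{pars}), we obtain
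\[
\sum_{j=2}^n\frac{\{F^{(j)}(x)\}^2}{j!}=n^2s\,(x^2+s)^{n-2}.
\]
The coefficients of $x^{2n-4}$ show that $s=(n-1)^2/2$. If $n\ge4$, the coefficients of $x^{2n-6}$ give
\[
\tfrac12n^2(n-1)(n-2)(n-3)\,s+\tfrac16n^2(n-1)^2(n-2)^2=n^2(n-2)\,s^2 .
\]
Division by $n^2(n-2)s$ turns this into
\[
\tfrac12(n-1)(n-3)+\tfrac13(n-2)=\tfrac12(n-1)^2,
\]
whose only solution is $n=1/2$. Therefore $n=2$, $p=1$ and $F(x)=x^2+\frac12$. By completeness, $g(x)=x^2-\frac12$ almost everywhere. \hfill$\Box$

\subsection{Proof of Theorem 4.1}

Choose $\omega\ge5\pi/(2\epsilon)$ and put
\[
(a_1,h_1)=(1,\pi/\omega),\qquad (a_2,h_2)=(2,\pi/\omega),\qquad (a_3,h_3)=(2,\pi/(2\omega)).
\]
Let $\xi=\xi_1+\xi_2+\xi_3$, where the $\xi_j$ are independent of each other and of $Z$, take the values $0$ and $h_j$, and satisfy $P(\xi_j=h_j)/P(\xi_j=0)=e^{-a_jh_j}$. Then $0\le\xi\le\epsilon$. The function $M(s)=E[e^{s(Z+\xi)}]$ is a positive multiple of
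\[
e^{s^2/2}\prod_{j=1}^3\bigl(1+e^{(s-a_j)h_j}\bigr).
\]
It vanishes at $1+i\omega$, $2+i\omega$ and $2+2i\omega$, and it has no zero with real part $3$.

Take $g(x)=e^x(1+\delta\cos\omega x)$ with $\delta=1/(2+2\omega)$. Then $g>0$ and $g'(x)\ge e^x/2$. The zeros of $M$ remove all oscillating terms from the first two moments, so that
\[
E[Y_\theta]=M(1)e^\theta,\qquad E[Y_\theta^2]=(1+\delta^2/2)M(2)e^{2\theta}.
\]
The coefficient of variation is therefore constant. On the other hand, $e^{-3\theta}E[Y_\theta^3]$ is a trigonometric polynomial in which $e^{i\omega\theta}$ has the coefficient
\[
\tfrac32\,\delta\,(1+\delta^2/4)\,M(3+i\omega)\ne0 .
\]
Hence the third moment of $Y_\theta/E[Y_\theta]$ depends on $\theta$. \hfill$\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

S.K. Bar-Lev, P. Enis (1986). Reproducibility and natural exponential families with power variance functions. {\it Ann. Statist.} 14, 1507--1522.

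M.S. Bartlett (1947). The use of transformations. {\it Biometrics} 3, 39--52.

D.G. Chapman, H. Robbins (1951). Minimum variance estimation without regularity assumptions. {\it Ann. Math. Statist.} 22, 581--586.

J.H. Curtiss (1943). On transformations used in the analysis of variance. {\it Ann. Math. Statist.} 14, 107--122.

H. Dette, M. Marchlewski, J. Wagener (2010). Testing for a constant coefficient of variation in nonparametric regression. SFB 823 Discussion Paper 45/2010, TU Dortmund.

H. Dette, J.C. Pardo-Fern\'andez, I. Van Keilegom (2009). Goodness-of-fit tests for multiplicative models with dependent data. {\it Scand. J. Statist.} 36, 782--799.

H. Dette, G. Wieczorek (2008). Testing for a constant coefficient of variation in nonparametric regression. arXiv:0809.4937.

B.K. Driver, B.C. Hall (1999). Yang--Mills theory and the Segal--Bargmann transform. {\it Comm. Math. Phys.} 201, 249--290.

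G.K. Eagleson, H.G. M\"uller (1997). Transformations for smooth regression models with multiplicative errors. {\it J. R. Statist. Soc. B} 59, 173--189.

B. Efron (1982). Transformation theory: how normal is a family of distributions? {\it Ann. Statist.} 10, 323--339.

L. H\"ormander (1990). {\it The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, Berlin.

M.H. Hoyle (1968). The estimation of variances after using a Gaussianating transformation. {\it Ann. Math. Statist.} 39, 1125--1143.

N.L. Johnson (1949). Systems of frequency curves generated by methods of translation. {\it Biometrika} 36, 149--176.

C.N. Morris (1982). Natural exponential families with quadratic variance functions. {\it Ann. Statist.} 10, 65--80.

J. Neyman, E.L. Scott (1960). Correction for bias introduced by a transformation of variables. {\it Ann. Math. Statist.} 31, 643--655.

D.V. Widder (1941). {\it The Laplace Transform}. Princeton University Press, Princeton.

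}

\end{document}
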